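# Eventual Periodicity of Discounted-Score Learning with Algebraic Data: The El Farol Problem and Other Finite Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Casti (1996) conjectured that attendance in Arthur's El Farol model is chaotic, and Zambrano (2004) observed that the agents of the model follow a form of exponentially weighted fictitious play. I prove that attendance is eventually periodic, from every initial condition, whenever the discount factor and the forecasts are rational or algebraic and ties are broken by a fixed rule. The same holds for exponentially weighted fictitious play in every finite game with algebraic payoffs and discount factors, provided that each player forms beliefs about the joint action of her opponents. Only finitely many cycles can occur, and an algorithm lists them. The proof rests on the Subspace Theorem of Diophantine approximation. Two counterexamples mark the limits of the result. With a transcendental discount factor, attendance need not become periodic. With three players who treat their opponents as independent, eventual periodicity is undecidable even for rational data.

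## 1. Introduction

This paper asks what happens in the long run in the El Farol model of Arthur (1994). Each agent in the model owns a few predictors of attendance at a bar, keeps a discounted record of their errors, and acts on the predictor with the best record. The rules are deterministic, yet simulated attendance keeps fluctuating irregularly. Casti (1996) conjectured that the series is chaotic. Zambrano (2004) extracted the exact scoring rule from Arthur's code and recognized in it a standard model of learning in games.

Discounting is what makes the question hard. The scores depend on the entire past and need never repeat. A comparison between two of them can be arbitrarily close, so an arbitrarily remote week can decide who goes to the bar tonight.

I show that when the numbers defining the model are algebraic, play nevertheless ends in a cycle. There are three reasons to be interested in this result.

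First, it settles Casti's conjecture, in the negative, for every rational discount factor and every finite collection of rational-valued predictors, under fixed tie-breaking. It also proves that the mean and the variance of attendance converge.

Second, it has nothing to do with congestion in particular. It describes exponentially weighted fictitious play in every two-player game with algebraic data, and in games with any number of players if beliefs concern the opponents' joint action. No genericity assumption is made. This matters for models like El Farol, whose payoffs are far from generic.

Third, it locates a boundary between learning processes that can be analyzed and those that cannot. With joint beliefs the whole long-run behavior is computable. If three players instead multiply separate beliefs about each opponent, the same learning rule can run any computer program.

The proof compares two estimates. A path that has not fallen into a cycle must keep producing new patterns, and this requires close comparisons of scores on many time scales. But algebraic numbers cannot produce close comparisons frequently on many time scales at once.

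Section 2 describes the model and the conjectures, and Section 3 places it in a general class of learning processes. Section 4 contains the main results. Section 5 discusses earlier work and Section 6 concludes. The longer proofs are in the Appendix.

## 2. The El Farol Problem

### 2.1. The Model

There are 100 agents, and $y_t$ is the number who go to the bar in week $t$. Let $h_t$ list the attendance in the $d$ weeks ending with week $t$. Each agent owns finitely many predictors, which are functions from such lists to forecasts. The score of a predictor $\sigma$ evolves according to

$$U_t(\sigma)=\lambda U_{t-1}(\sigma)-(1-\lambda)\,|\sigma(h_{t-1})-y_t|,\qquad 0<\lambda<1. \tag{1}$$

This is the rule reported by Zambrano (2004), with the sign chosen so that high scores are good. In week $t+1$ each agent consults a predictor that maximizes $U_t$ among those she owns, and she goes if its forecast is below 60.

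### 2.2. The Conjectures

Casti's Conjecture 1 is that mean attendance converges to 60. His Conjecture 2 is that attendance is chaotic. Zambrano proposed two amendments. Conjecture 1′ is that the median converges to 60 and the mean to a number within one of 60. Conjecture 2′ is that the standard deviation stabilizes at a positive level.

### 2.3. An Example

Give every agent two constant predictors. Forty agents own $\{50,100\}$, thirty own $\{0,60\}$, and thirty own $\{30,60\}$. All scores start at zero, and the three groups break ties in favor of 50, 60 and 30, respectively.

PROPOSITION 1: *In this population:*

*(a) If $1/2\le\lambda<1$, attendance is always 40 or 70, and every 70 is followed by at least two 40s. The long-run median is therefore 40.*

*(b) For every irrational $\mu\in(47.5,55)$ there is a $\lambda\in(0,1)$ for which mean attendance converges to $\mu$. For this $\lambda$, attendance is not eventually periodic.*

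The proof is in the Appendix.

Every agent here has a forecast on each side of the threshold, as Zambrano's description of the model requires. By part (a), Conjectures 1 and 1′ cannot hold without further assumptions on the predictors. Neither can the conclusion about the median in Section 4 of Zambrano (2004), and I make no use of the results of that section. Part (b) shows that discounting alone does not force a cycle, so a general periodicity theorem must use some property of the number $\lambda$.

## 3. Learning in Games

### 3.1. Discounted-Score Learning

Consider finitely many players with finite action sets. Now let $h_t$ list the last $d$ action profiles. Player $i$ has:

- a finite set of *rules*, each mapping such lists to her own actions;
- a discount factor $\lambda_i\in(0,1)$;
- a number $\pi_i(b,a)$ for each own action $b$ and each profile $a$, which is the payoff she credits to $b$ when $a$ has been played.

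In each period she follows a rule with the highest score. After the profile $a_t$ is played, she updates the scores of all her rules:

$$U_t(\sigma)=\lambda_iU_{t-1}(\sigma)+(1-\lambda_i)\,\pi_i(\sigma(h_{t-1}),a_t). \tag{2}$$

Throughout the paper, *ties are broken by a fixed rule*. This means that her choice is a function of the set of best-scoring rules, the last $d$ profiles, and the rules used in the previous period. An initial condition consists of $h_0$, arbitrary real scores $U_0$, and best-scoring rules for the first period.

I call this process *discounted-score learning*. Its *data are algebraic* if all the $\lambda_i$ and $\pi_i(b,a)$ are algebraic numbers, that is, roots of nonzero polynomials with integer coefficients. Rational numbers are algebraic.

The El Farol model is the case in which actions are forecasts and $\pi_i(b,a)=-|b-y(a)|$, where $y(a)$ counts the forecasts below 60.

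*Exponentially weighted fictitious play with joint beliefs* is another case. In a game with payoffs $u_i$, player $i$ best responds to a belief $f_t^i$ about her opponents' profile, updated by

$$f_t^i=\lambda_if_{t-1}^i+(1-\lambda_i)\delta_{a_{-i,t}},$$

where $\delta$ denotes a point mass. The expected payoffs $u_i(b,f_t^i)$ satisfy (2), with constant rules and $\pi_i(b,a)=u_i(b,a_{-i})$.

### 3.2. Scoring Systems

It is convenient to keep only the features of (2) that the proof uses. A *scoring system* has a finite set $Q$ of states and $r\ge1$ real *registers*. It is specified by numbers $\alpha_j(q)\in(0,1)$ and $\beta_j(q)\in\mathbb R$ and a function $\Phi:Q\times\{-,0,+\}^r\to Q$. A *run* is a sequence $(q_t,x(t))_{t\ge0}$ such that

$$x_j(t+1)=\alpha_j(q_t)\,x_j(t)+\beta_j(q_t),\qquad q_{t+1}=\Phi\big(q_t,\operatorname{sgn}x(t+1)\big). \tag{3}$$

Its *record* is the sequence $z_t=(q_t,\operatorname{sgn}x(t))$, which takes values in the finite set $Z=Q\times\{-,0,+\}^r$. The system is *algebraic* if all the $\alpha_j(q)$ and $\beta_j(q)$ are algebraic.

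LEMMA 1: *For every discounted-score learning process with algebraic data there is an algebraic scoring system such that each path of play can be read, term by term, from the record of a run.*

*Proof:* Take a register $x_j(t)=U_t(\sigma)-U_t(\sigma')$ for each ordered pair of rules of the same player. Let $q_t$ consist of $h_t$ and the rules chosen for period $t+1$. Then $q_t$ determines $a_{t+1}$ and $h_{t+1}$. Hence (2) gives the first equation in (3), with $\alpha_j=\lambda_i$. The signs of the registers identify each player's best-scoring rules, so the tie-breaking rule defines $\Phi$. On sign patterns that no scores can produce, define $\Phi$ arbitrarily. ∎

## 4. When Learning Leads to a Cycle

THEOREM 1: *In an algebraic scoring system, the record of every run is eventually periodic, and only finitely many cycles occur. For each integer $R$, the runs with $\max_j|x_j(0)|\le R$ have only finitely many distinct records. An algorithm lists these records, together with linear equations and inequalities describing the initial conditions that produce each of them.*

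I give the consequences first and the proof in Section 4.1.

THEOREM 2: *Under discounted-score learning with algebraic data, every path of play is eventually periodic, and only finitely many cycles occur. Given a bound on the initial scores, there are only finitely many infinite paths of play, and an algorithm lists them.*

*In particular, this holds for exponentially weighted fictitious play with joint beliefs in every finite game with algebraic payoffs and discount factors.*

*Proof:* Apply Theorem 1 to the system of Lemma 1. Whether a listed record arises from admissible initial scores is a question about finitely many linear equations and inequalities with algebraic coefficients, and is therefore decidable. ∎

THEOREM 3: *In the El Farol model, let $\lambda$ and all forecasts be algebraic. From every initial condition:*

*(a) Attendance is eventually periodic, so Conjecture 2 fails.*

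*(b) The empirical distribution of attendance over $T$ weeks converges, with error $O(1/T)$, to a distribution with rational probabilities.*

*(c) Suppose that at least 60 agents own a predictor that forecasts $y$ whenever the last $d$ attendances all equal $y$. Then the standard deviation of attendance converges to a positive limit, so Conjecture 2′ holds.*

*Proof:* Part (a) is a case of Theorem 2, and (b) follows from it. For (c) it remains to exclude attendance that is eventually equal to a constant $y$. In that event each score converges to $-|\sigma(y,\dots,y)-y|$, so at least 60 agents eventually forecast exactly $y$. If $y<60$ they all go, which makes $y\ge60$. If $y\ge60$ they all stay home, which makes $y\le40$. Both cases are contradictory. ∎

Any predictor that repeats or averages past attendances has the property required in (c).

### 4.1. Counting Close Comparisons

Let $\theta<1$ be the largest of the $\alpha_j(q)$, and put $\gamma=\log(1/\theta)$. Enlarge $R$ if necessary so that $R\ge1+\max|\beta_j(q)|/(1-\theta)$. Every run then enters the box $[-R,R]^r$, and no run leaves it. It suffices to study runs that start in the box, and from now on all runs do. Constants may depend on the system and on $R$, but not on the run.

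Fix a run and a register, and drop the index $j$. For $s\le t$,

$$x(t)=A(s,t)\,x(s)+B(s,t), \tag{4}$$

where

$$A(s,t)=\prod_{u=s}^{t-1}\alpha(q_u),\qquad B(s,t)=\sum_{u=s}^{t-1}\beta(q_u)A(u+1,t).$$

Both numbers depend only on $q_s,\dots,q_{t-1}$, and $0<A(s,t)\le\theta^{t-s}$.

The first step is that a pattern which repeats often enough in a row repeats forever.

LEMMA 2: *There is a computable integer $E\ge1$ with the following property. If $p\ge1$ and $z_{u+p}=z_u$ for $s\le u\le s+Ep$, then $z_{u+p}=z_u$ for all $u\ge s$.*

The next step is to identify the comparisons that the recent record may fail to settle. For $0\le s<t$, say that date $t$ is *open from $s$*, for the given register, if

$$|x(t)|\le2R\theta^{t-s}\qquad\text{and}\qquad B(u,t)\ne0\ \text{ for all } s\le u<t.$$

The first condition says that the comparison is close. The second excludes comparisons that merely repeat an earlier one.

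Let $w(t)$ be the number of dates from which $t$ is open. A date open from $s$ is open from every $s'$ with $s<s'<t$. Hence $t$ is open from $s$ exactly when $t-s\le w(t)$. In particular,

$$|x(t)|\le2R\theta^{w(t)},\qquad\text{and}\qquad w(t)<t-u\ \text{ if } u<t \text{ and } B(u,t)=0. \tag{5}$$

For a fixed length $n$, write $W_s=(z_s,\dots,z_{s+n})$. Let $N_s$ count the dates in $(s,s+n]$ that are open from $s$ for at least one register.

LEMMA 3: *For every $k\ge0$, there are at most $|Z|^{k+1}$ distinct words $W_s$ with $N_s\le k$.*

It remains to show that open dates are rare. An elementary bound comes first.

LEMMA 4: *There is a constant $c_1\ge1$ such that, for all $u<t$:*

*(a) $\min\{w(u),w(t)\}\le c_1(t-u)$.*

*(b) If $M\ge1$ and $A(u,t)|x(u)|\le M|x(t)|$, then $w(t)\le c_1(t-u)+(\log M)/\gamma$.*

Part (a) allows each dyadic range of values of $w$ to contribute a constant to the time average of $w$. A range from $m$ to $Km$ could then contribute a multiple of $\log K$. The central lemma removes this factor.

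LEMMA 5: *There is a constant $c_2$ with the following property. For every integer $K\ge2$ there is an integer $m_0(K)\ge1$ such that, for every integer $m\ge m_0(K)$, every run, every register, and every set $I$ of $L=Km$ consecutive dates,*

$$\sum_{t\in I:\ m\le w(t)<L}w(t)\ \le\ c_2L.$$

*The constant $c_2$ does not depend on $K$.*

Lemmas 2–5 are proved in the Appendix.

*Proof of Theorem 1:* Choose an integer $K>\max\{1,|Z|^{4rc_2}\}$. Put $m=m_0(K)$ and $n=mK^J$, with $J$ to be chosen. For any run,

$$\sum_{s=0}^{n-1}N_s\le\sum_{j=1}^r\sum_{t=1}^{2n}\min\{w_j(t),n\}.$$

Fix $j$ and split the inner sum according to the size of $w_j(t)$.

- Dates with $w_j(t)<m$ contribute at most $2nm$.
- For each $0\le i<J$, dates with $mK^i\le w_j(t)<mK^{i+1}$ contribute at most $2nc_2$. To see this, cut $\{1,\dots,2n\}$ into blocks of length $mK^{i+1}$ and apply Lemma 5.
- By Lemma 4(a), at most $2c_1+1$ dates have $w_j(t)\ge n$. They contribute at most $3c_1n$.

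The average of $N_0,\dots,N_{n-1}$ is thus at most $k=r(2m+2c_2J+3c_1)$. So at least $n/2$ of these dates have $N_s\le2k$. By Lemma 3, the number of distinct words they carry is at most

$$|Z|^{2k+1}=|Z|^{1+4rm+6rc_1}\big(|Z|^{4rc_2}\big)^J.$$

By the choice of $K$, this is $o(n)$ as $J\to\infty$. Fix $J$, independently of the run, so that it is less than $n/(2E+2)$.

Some word now occurs at $E+1$ or more dates in $[0,n)$. Two of these dates, $s$ and $s+p$, satisfy $1\le p\le n/E$. Since $W_s=W_{s+p}$, Lemma 2 shows that the record has period $p$ from date $s$ on.

Every run in the box therefore has preperiod and period at most $n$, and there are only finitely many such records. Every other run has a tail in the box, so it too ends in one of finitely many cycles.

For the algorithm, take $T=1,2,\dots$ and list the words $(z_0,\dots,z_T)$ that runs in the box can produce. By (4), each candidate word imposes finitely many linear conditions on $x(0)$ with algebraic coefficients, so this is effective. Stop when every listed word contains a repetition of the kind in Lemma 2. The argument above shows that this happens by $T=2n$. Each listed word then determines its infinite continuation. ∎

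### 4.2. Independent Beliefs

With three or more players, fictitious play has a second standard form. A belief about each player $j$ is updated separately,

$$f_j(t)=\lambda f_j(t-1)+(1-\lambda)\delta_{a_j(t)},$$

and in period $t+1$ player $i$ best responds to the product of the $f_j(t)$, $j\ne i$. With two players the two forms coincide. With three, the conclusions of Theorem 2 fail.

THEOREM 4: *Consider exponentially weighted fictitious play with independent beliefs and $\lambda=1/3$, in three-player games with rational payoffs and rational initial beliefs. No algorithm decides whether play is eventually periodic. In some such games the empirical frequencies of actions do not converge. Both statements hold for instances in which ties never occur.*

The Appendix gives the construction. The weight on a past event measures the time elapsed since it occurred. Multiplying beliefs adds elapsed times, and this is enough to simulate counters.

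### 4.3. Remarks

First, Theorems 1–3 concern exact arithmetic. A floating-point simulation must repeat because a computer has finitely many states. In the exact model the scores may never repeat, and it is the actions that cycle.

Second, the proof gives no explicit bound on the period or on the time needed to reach the cycle. The theorems are therefore consistent with an irregular-looking run of 10,000 weeks. They also do not explain why Arthur's particular predictors give a mean near 60. By Proposition 1, an explanation must use the choice of predictors.

Third, Theorem 3 shows that every discount factor in Proposition 1(b) is transcendental.

Fourth, Theorem 1 applies outside game theory. Partition $\mathbb R^k$ according to the signs of finitely many affine functions with algebraic coefficients. On each cell let a map act by $x\mapsto\alpha x+b$, where the scalar $\alpha\in(0,1)$ and the vector $b$ are algebraic and may depend on the cell. Taking the affine functions as registers shows that every orbit visits the cells in an eventually periodic order.

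## 5. Related Literature

The result to be compared with earlier work is periodicity for *every* algebraic parameter value, every initial condition, and any number of scores.

The starting point is the identification by Zambrano (2004) of Arthur's rule with weighted fictitious play. Shalizi and Albers (2002) argue against chaos in adaptive games whose states form a finite or countable alphabet. They obtain periodicity when scores are computed over a finite window, because there are then finitely many states. That argument is not available for (1). Challet, Marsili, and Ottino (2004) and Cohen and Restrepo (2023) study variants of the model and find that convergence of the mean to the threshold depends on the specification, in agreement with Proposition 1.

### 5.1. Fictitious Play

Without discounting, empirical frequencies can fail to converge (Shapley 1964), and the continuous-time process can be chaotic (van Strien and Sparrow 2011). Discounted beliefs were fitted to experimental data by Cheung and Friedman (1997). Benaïm, Hofbauer, and Hopkins (2009) analyze their time averages in games with unstable equilibria. Gaivão and Peixe (2021) prove that the discrete-time best-response dynamic has a periodic attractor in rock-paper-scissors. Theorem 2 restricts the arithmetic of the payoffs but not their strategic structure.

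Andrade, Frongillo, and Piliouras (2023) prove that the replicator dynamic is Turing complete. The device behind Theorem 4, that comparing sums of clocks allows one to simulate counters, comes from the theory of timed automata; see Bérard and Dufourd (2000).

### 5.2. Piecewise Contractions and Transcendence

Scoring systems are piecewise contractions. In higher dimensions, periodicity is known for typical members of various families (Bruin and Deane 2009; Jain and Liverani 2025; Gaivão and Pires 2026). Those theorems vary the maps or their partitions and leave an exceptional set, so they do not decide a given instance.

The closest precedent I know is due to Laurent and Nogueira (2018, 2021). They prove that algebraic parameters force a rational rotation number for contracted rotations, and for related interval maps with two branches. Their method uses explicit Hecke–Mahler series and the transcendence of their values. The example of Section 2.3 reduces to a contracted rotation, and the construction in Proposition 1(b) is standard in that theory (Bugeaud and Conze 1999).

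The use of the Subspace Theorem to exclude simple aperiodic expansions is also well established; see Adamczewski and Bugeaud (2007) and, for arbitrary algebraic bases, Luca, Ouaknine, and Worrell (2023). Those arguments start from exact or approximate repetitions in a word. Lemma 5 assumes no repetitions and concerns one register at a time, whatever the others do. This is what allows any number of interacting players.

## 6. Conclusions

With algebraic data and fixed tie-breaking, attendance at El Farol ends in one of finitely many cycles, and these can be computed. The same is true of players in any finite game who choose among finitely many rules by discounted past performance. The conclusion can fail for a transcendental discount factor, and it gives way to undecidability when three players hold independent beliefs. The main question left open is how long the cycles and transients are for typical collections of predictors.

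## Appendix

### Number-Theoretic Tools

Let $F\subset\mathbb R$ be the number field generated by the $\alpha_j(q)$ and $\beta_j(q)$. Normalize its absolute values $|\cdot|_v$ as follows. Use the ordinary modulus at a real place, its square at a complex place, and $N(\mathfrak p)^{-\operatorname{ord}_{\mathfrak p}(\cdot)}$ at a prime $\mathfrak p$. The product formula states that $\prod_v|\xi|_v=1$ for $\xi\ne0$.

Let $v_0$ be the place given by the inclusion $F\subset\mathbb R$. Let $V$ be a finite set of places, containing the archimedean ones, outside which all $|\alpha_j(q)|_v=1$ and all $|\beta_j(q)|_v\le1$. A *$V$-integer* is an element of $F$ with $|\xi|_v\le1$ for every $v\notin V$. For a vector $Y$ of $h$ such elements, put

$$H(Y)=\prod_{v\in V}\max\{1,|Y_1|_v,\dots,|Y_h|_v\}.$$

SUBSPACE THEOREM (Schmidt, Schlickewei; see Bombieri and Gubler 2006, Section 7.2): *For each $v\in V$, let $\ell_{1,v},\dots,\ell_{h,v}$ be linearly independent linear forms in $h$ variables over $F$, and let $\varepsilon>0$. The nonzero vectors $Y$ of $V$-integers satisfying*

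$$\prod_{v\in V}\prod_{i=1}^h|\ell_{i,v}(Y)|_v<H(Y)^{-\varepsilon}$$

*lie, if $h\ge2$, in finitely many proper linear subspaces of $F^h$.*

The usual statement uses the projective height, which is at most $H(Y)$, so it implies this one.

Let $M_0\ge1$ bound all $|\alpha_j(q)|_v^{\pm1}$ and $|\beta_j(q)|_v$ for $v\in V$, and put $c=|V|\log(4M_0)$. For $s<t$, the number $B(s,t)$ is a sum of $t-s$ products, each with at most $t-s$ factors. Hence $|B(s,t)|_v\le(t-s)^2M_0^{t-s}\le(4M_0)^{t-s}$, and

$$\prod_{v\in V}\max\{1,|B(s,t)|_v\}\le e^{c(t-s)},\qquad \prod_{v\in V}\max\{1,|A(s,t)|_v^{-1}\}\le e^{c(t-s)}. \tag{6}$$

Since $B(s,t)$ is a $V$-integer, the product formula gives

$$B(s,t)=0\quad\text{or}\quad|B(s,t)|\ge e^{-c(t-s)}. \tag{7}$$

### Proofs

*Proof of Lemma 2:* Choose $E$ with $2R\theta^E<e^{-c}$. Then $2R\theta^{Ep}<e^{-cp}$ for all $p\ge1$.

Argue by induction on $u>s+Ep$, assuming that $z_{u'+p}=z_{u'}$ for $s\le u'<u$. The states $q_s,\dots,q_{u+p-1}$ then have period $p$. Fix a register. The single map

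$$g(\xi)=A(u-p,u)\,\xi+B(u-p,u)$$

carries each term of $x(u-Ep),\dots,x(u-p),x(u),x(u+p)$ to the next.

If $B(u-p,u)=0$, then $x(u)$ and $x(u+p)$ have the same sign. Otherwise the fixed point $\xi^*$ of $g$ satisfies $|\xi^*|\ge e^{-cp}$ by (7). It lies in $[-R,R]$, since $g$ maps that interval into itself. Both $x(u)$ and $x(u+p)$ are within $2R\theta^{Ep}<|\xi^*|$ of $\xi^*$, so again their signs agree.

This holds for every register, and $q_{u+p-1}=q_{u-1}$. By (3), $z_{u+p}=z_u$. ∎

*Proof of Lemma 3:* Suppose that $W_s$ and $W_{s'}$ agree in positions $0,\dots,i-1$ and differ in position $i\ge1$. By (3), some register has different signs at dates $s+i$ and $s'+i$. Up to position $i$, its coefficients $A$ and $B$ are the same along the two words. So (4) gives

$$|x(s+i)-x(s'+i)|\le2R\theta^i.$$

As the signs differ, both values have modulus at most $2R\theta^i$.

If $B(s+l,s+i)$ vanished for some $0\le l<i$, then in both words the sign in position $i$ would equal the common sign in position $l$. This is impossible. Thus $s+i$ is open from $s$, and likewise $s'+i$ is open from $s'$.

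Arrange the words with $N_s\le k$ in a tree of prefixes. By the above, every path from the root to a leaf meets at most $k$ branching nodes besides the root. Each node has at most $|Z|$ children, so there are at most $|Z|^{k+1}$ leaves. ∎

*Proof of Lemma 4:* Put $c_1=\max\{1,(c+\log4R)/\gamma\}$. If $B(u,t)=0$, both claims follow from (5). Otherwise (4) and (7) give

$$e^{-c(t-u)}\le|x(t)|+A(u,t)|x(u)|.$$

By (5), the right side is at most $4R\theta^{\min\{w(u),w(t)\}}$. Under the hypothesis of (b) it is also at most $4RM\theta^{w(t)}$. Taking logarithms and using $t-u\ge1$ proves both claims. ∎

*Proof of Lemma 5:* Put

$$c_2=c_1\Big(3+\frac{c+1}{\gamma}\Big).$$

Suppose that the claim fails for some $K$. There is then a sequence of counterexamples with $m\to\infty$, and hence $L\to\infty$. Limits and the symbols $O$ and $o$ refer to this sequence.

*Step 1: grouping the dates.* By Lemma 4(a), at most $c_1K+1$ dates appear in the sum. Pass to a subsequence on which their number is constant, and call them $t_1<\dots<t_k$. Put

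$$S_i=\frac{x(t_i)}{A(t_1,t_i)}.$$

Pass to a further subsequence on which each $S_i$ is always zero or never zero, and each ratio $|S_i/S_{i'}|$ of nonzero terms converges in $[0,\infty]$.

Divide the indices into classes. Those with $S_i=0$, if any, form one class. Two other indices share a class when their ratio has a finite positive limit. The classes are linearly ordered, in the sense that $S_i=o(S_{i'})$ when $i$ is in a lower class than $i'$. There is also a constant $M\ge1$ such that $|S_i|\le M|S_{i'}|$ whenever $i$ and $i'$ share a class.

*Step 2: one date from each class.* For a class with dates $u_1<\dots<u_l$, define

$$D=w(u_1)+u_l-u_1\le2L.$$

The choice of $M$ gives $A(u_{i-1},u_i)|x(u_{i-1})|\le M|x(u_i)|$. Summing Lemma 4(b) over the class yields

$$\sum_{i=1}^lw(u_i)\le c_1D+O(1). \tag{8}$$

The choice of $M$ and (5) also give

$$|x(u_l)|\le MA(u_1,u_l)|x(u_1)|\le2RM\theta^{D}. \tag{9}$$

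By (8) and the failure of the claim, the values of $D$ over all classes add up to at least $(3+(c+1)/\gamma)L-O(1)$. The lowest class accounts for at most $2L$. For large $L$ the other classes therefore account for at least $(c+1)L/\gamma$. In particular, there are $h+1$ classes with $h\ge1$.

Let $\tau_0<\dots<\tau_h$ be the last dates of the classes, and let $\tau_b$ belong to the lowest class. The index $b$ is constant along the sequence. Multiplying (9) over the other classes gives

$$\prod_{i\ne b}|x(\tau_i)|=O\big(e^{-(c+1)L}\big). \tag{10}$$

*Step 3: the linear forms.* For $0\le i\le h$, put $T_i=x(\tau_i)/A(\tau_0,\tau_i)$. Up to a common positive factor, these are the values of $S$ at the chosen dates. They need not be algebraic, because the initial condition is arbitrary. Their differences, however, are $V$-integers, since by (4)

$$Y_i:=T_i-T_{i-1}=\frac{B(\tau_{i-1},\tau_i)}{A(\tau_0,\tau_i)},\qquad 1\le i\le h.$$

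For $i\ne b$ define

$$\ell_i(Y)=\begin{cases}Y_{b+1}+\dots+Y_i,& i>b,\\ -(Y_{i+1}+\dots+Y_b),& i<b.\end{cases}$$

These are $h$ linearly independent forms, and

$$\ell_i(Y)=T_i-T_b=(1+o(1))\,T_i. \tag{11}$$

In particular, $Y\ne0$ for large $L$.

Use these forms at $v_0$, and the coordinates $Y_i$ at every other place of $V$. The product formula gives $\prod_{v\in V}|A(\tau_0,\tau_i)|_v=1$. Together with (6), this yields

$$\prod_{v\in V\setminus\{v_0\}}|Y_i|_v\le A(\tau_0,\tau_i)\,e^{c(\tau_i-\tau_{i-1})}.$$

Let $P$ be the product of the absolute values of all the forms at all the places of $V$. By (11),

$$P\le O(1)\prod_{i\ne b}\frac{|x(\tau_i)|}{A(\tau_0,\tau_i)}\cdot e^{cL}\prod_{i=1}^hA(\tau_0,\tau_i).$$

Since $A(\tau_0,\tau_0)=1$, the factors $A$ cancel except for $A(\tau_0,\tau_b)\le1$ in the numerator. So (10) gives $P=O(e^{-L})$.

*Step 4: the contradiction.* If $h=1$, then $P=\prod_{v\in V}|Y_1|_v\ge1$ by the product formula, which is already a contradiction.

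Let $h\ge2$. By (6), $H(Y)\le e^{2chL}$. Hence $P<H(Y)^{-\varepsilon}$ for large $L$, with $\varepsilon=1/(4ch)$. By the Subspace Theorem, a subsequence of the vectors $Y$ lies in one hyperplane. The $\ell_i$ form a basis of the linear forms, so along this subsequence

$$\sum_{i\ne b}\kappa_i\,\ell_i(Y)=0$$

for fixed $\kappa_i\in F$, not all zero. Among the indices with $\kappa_i\ne0$, take the one whose class is highest, and divide the relation by its $T_i$. By (11), the left side tends to $\kappa_i\ne0$. This is a contradiction. ∎

*Proof of Proposition 1:* At attendance 40 or 70, the forecast 50 is strictly better than 100, and 60 is strictly better than 0. By induction the first group always goes and the second never does. The third group acts as one, so attendance is always 40 or 70.

Put $x(t)=[U_t(30)-U_t(60)]/(10(1-\lambda))$. Let $g_t=1$ if $x(t)\ge0$, and $g_t=0$ otherwise. Then

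$$y_{t+1}=40+30g_t,\qquad x(t+1)=\lambda x(t)+1-4g_t,\qquad x(0)=0. \tag{12}$$

(a) By induction, $x(t)<1$. If $g_t=1$, then $x(t+1)<-2$, and so $x(t+2)<1-2\lambda\le0$.

(b) Write $\mu=40+30\rho$, with $\rho\in(1/4,1/2)$ irrational. Define the functions of period one

$$G(\phi)=\lfloor\phi+\rho\rfloor-\lfloor\phi\rfloor,\qquad X(\phi)=\sum_{k\ge1}\lambda^{k-1}\big(1-4G(\phi-k\rho)\big).$$

They satisfy $X(\phi+\rho)=\lambda X(\phi)+1-4G(\phi)$. For $0\le\phi<1$, summation by parts gives

$$X(\phi)=(1-\lambda)\sum_{n\ge1}\lambda^{n-1}\big(n+4\lfloor\phi-n\rho\rfloor\big).$$

This is strictly increasing on $[0,1)$, because the multiples of $\rho$ are dense modulo one.

The number $X(1-\rho)$ is continuous in $\lambda$. It equals 1 at $\lambda=0$, since $\rho<1/2$. It tends to $-\infty$ as $\lambda\to1$, since $\rho>1/4$. Choose $\lambda$ at which it vanishes.

For $\phi\in[0,1)$ we now have $X(\phi)\ge0$ exactly when $\phi\ge1-\rho$, that is, exactly when $G(\phi)=1$. So $x(t)=X(1-\rho+t\rho)$ solves (12). The sum $g_0+\dots+g_{T-1}$ telescopes to $T\rho+O(1)$, and mean attendance tends to $\mu$. An eventually periodic sequence of integers has a rational mean, so attendance is not eventually periodic. ∎

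*Proof of Theorem 4:*

*Step 1: clock machines.* A clock machine has finitely many states and finitely many clocks, with nonnegative integer readings $n_i$. Each state $p$ has a test

$$n_i+n_j+\kappa\ge n_l,$$

where the clocks $i,j,l$ and the number $\kappa\in\{0,1,2\}$ depend on $p$. The machine leaves $p$ by the edge $(p,+)$ if the test holds and by the edge $(p,-)$ otherwise. Each edge has a target state, resets specified clocks to zero, and advances all other clocks by one. Taking $i=j=l$ gives an unconditional step. The run begins with an edge $e_0$ that resets every clock, and continues with edges $e_1,e_2,\dots$

Such a machine can simulate any counter machine. Give each counter four clocks, and store the value $\nu$ as a difference $n_l-n_j=\nu+1$. The difference persists while neither clock is reset. It is initialized by resetting $j$ one step after $l$.

To operate on the counter, reset a spare clock $i$. Immediately afterwards, the test with $\kappa=1$ holds exactly when $\nu=0$. To increment the counter, loop on the test with $\kappa=0$ until it holds. To decrement a positive counter, do the same with $\kappa=2$. On leaving the loop, reset the other spare clock $i'$. Then

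$$n_i-n_{i'}=\nu+2-\kappa,$$

which encodes the new value. The state remembers which pair of clocks is in use. An increment from $\nu$ traverses its looping edge exactly $\nu+1$ times.

*Step 2: the game.* The actions of each player are the edges and one idle action $o$. Players 2 and 3 receive 1 for matching the action of player 1, and 0 otherwise.

For a distribution $f$ on actions, let $P_p(f)$ be the weight of the edges with target $p$. Let $X_i(f)$ be the weight of the edges that reset clock $i$. Against beliefs $f_2$ and $f_3$, give player 1 the expected payoff $15f_2(o)$ from $o$, and $15P_p(f_2)\pm\Delta_p$ from the edge $(p,\pm)$, where

$$\Delta_p=2X_l(f_2)-9^{-\kappa}X_i(f_2)X_j(f_3).$$

These expressions are affine in each belief separately, so they come from a game with rational payoffs. Note that $|\Delta_p|\le2$.

Start from $f_1(0)=\delta_o$ and $f_2(0)=f_3(0)=\delta_{e_0}$. A belief gives weight at least $2/3$ to the latest action. Players 2 and 3 therefore begin with $o$ and then copy the previous action of player 1, and $f_2=f_3$ at all times.

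If $f_2(o)\ge2/3$, then $o$ earns player 1 at least 10 and every edge earns at most 7. If $P_p(f_2)\ge2/3$, then the two edges leaving $p$ earn at least 8 and every other action earns at most 7.

I claim that player 1 plays $e_1,o,e_2,o,\dots$ Suppose that this holds through period $2k$. Then for $1\le k'\le k$,

$$f_2(2k')=\tfrac19f_2(2k'-2)+\tfrac29\delta_o+\tfrac23\delta_{e_{k'}}.$$

If clock $i$ reads $n_i$ after the edge $e_k$, it follows that

$$\tfrac23\,9^{-n_i}\le X_i(f_2(2k))\le9^{-n_i}.$$

Let $p$ be the target of $e_k$. If its test holds, then $9^{-\kappa}X_iX_j\le9^{-n_l}<2X_l$, so $\Delta_p>0$. If its test fails, then $9^{-\kappa}X_iX_j\ge4\cdot9^{-n_l}>2X_l$, so $\Delta_p<0$. In either case the unique best reply in period $2k+1$ is $e_{k+1}$. Players 2 and 3 play $o$ in that period, so the unique best reply in period $2k+2$ is $o$. This proves the claim.

*Step 3: the two conclusions.* It is undecidable whether a two-counter machine started with empty counters halts (Minsky 1967). Given such a machine, add a third counter that is incremented after every instruction, and replace halting by an unconditional loop on one edge. If the machine halts, play is eventually periodic. If it does not, the sequence of edges contains arbitrarily long finite maximal blocks of a single edge, so play is not eventually periodic.

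Finally, take a program that sets a counter to 1 and then alternates forever between two disjoint copies of the usual doubling routine. The $k$th pass makes on the order of $2^k$ operations on values of order $2^k$. Its duration therefore lies between two positive multiples of $4^k$, and it occupies at least a fixed fraction of the time elapsed at its end. Player 1 uses edges of the first copy in half the periods of one pass and in none of the next. The frequency of those edges cannot converge. ∎
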